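# The Degree of the Equations that Decide Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the degree of the polynomial equations needed to decide whether a distribution on binary variables factors according to an undirected graph, when its zeros come from a fixed finite list of local patterns that includes fixing a variable. For models with $N$ parameters and a large enough fixed bound on clique size, the worst-case degree is bounded, linear in $N$, between $N^{2-o(1)}$ and $N^{O(\log N)}$, or at least exponential. The last alternative occurs exactly in the NP-complete case of Schaefer's theorem. For binary variables on a triangle-free graph, a support condition and equations of degree at most four always suffice, although ideal bases can require exponential degree.

## 1 Introduction

In this paper we ask how far the equations in the Factorization Theorem of Geiger, Meek and Sturmfels (2002) can be simplified. By that theorem, a distribution factors exactly when its support is *nice* and it satisfies an ideal basis of a toric ideal. Their Limit Factorization Theorem drops the support condition and describes the limits of distributions that factor. They point out that smaller sets of equations can often replace the ideal basis, and that in their examples all the equations are iterated ratios of cross-product ratios.

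We show that, for binary variables, the possible saving is governed by the logical form of the zeros. Fix a finite list $\Gamma$ of zero patterns for the potentials, including those that fix a variable, and a sufficiently large bound $r$ on clique size. The worst-case degree for models with $N$ parameters is given by the first row that applies.

| The patterns in $\Gamma$ are all closed under | Degree needed |
|---|---|
| the same one of majority, $x\wedge(y\vee z)$, $x\vee(y\wedge z)$ | at most $2^r$ |
| $x\oplus y\oplus z$ | $\Theta(N)$ |
| the same one of $x\wedge y$, $x\vee y$ | between $N^{2-o(1)}$ and $N^{O(\log N)}$ |
| none of these | between $2^{\Omega(N)}$ and $2^{O(N\log N)}$ |

Schaefer (1978) proved that satisfiability for $\Gamma$ is solvable in polynomial time in the first three rows and is NP-complete in the last. Our bounds use no complexity assumption. In the first row, iterated ratios of cross-product ratios suffice. As a consequence, the quadrics and quartics known for the binary four-cycle extend to a factorization test for every binary triangle-free graph. Exponential degree can be needed once we allow triangles, or a third state, or limits.

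Earlier work has followed two routes. The first restricts the support so that independence statements remain sufficient. It goes back to Moussouris (1974) and Ripley and Kelly (1977). The result closest to ours is that of Kahle and Sullivant (2024), who show that the pairwise Markov property implies factorization when the support is a natural distributive lattice.

The second route studies equations for all supports at once. Rauh, Kahle and Ay (2011) show that circuits suffice. Král', Norine and Pangrác (2010) show that the toric ideal of a binary pairwise model is generated in degree at most four exactly when the graph has no $K_4$ minor. De Loera and Onn (2006) show that ideal bases for three-way tables are arbitrarily complicated, so large degrees in the unrestricted case are to be expected. Our contribution is to determine which zeros cause them. Schaefer's boundary also appears in the work of Mastrolilli (2019), for the different problem of membership in the vanishing ideal of a solution set.

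Section 2 reduces the question to linear algebra. Section 3 proves the upper bounds, and Section 4 proves the lower bounds and the classification. Section 5 poses a problem about larger state spaces and settles several cases.

## 2 Technical Background

Let $G$ be a graph on variables $X_1,\dots,X_n$ with joint state space $\mathcal X$. The variables are binary unless we say otherwise. A *clique* is a maximal complete set. A distribution $P$ *factors* if $P(x)=\prod_C\psi_C(x_C)$ with nonnegative potentials on the cliques. The number of parameters is $N=\sum_C|\mathcal X_C|$.

For a nonempty set $F\subseteq\mathcal X$, let $V(F)\subseteq\mathbf R^F$ consist of the functions $\sum_C h_C(x_C)$. Put $\rho=\dim V(F)$, so that $\rho\le N$. The orthogonal complement $K(F)$ consists of the vectors on $F$ whose clique marginals all vanish. An integer vector $u=u^+-u^-$ in $K(F)$ gives a binomial $p^{u^+}-p^{u^-}$, which vanishes at every distribution that factors. We call $\|u\|_1/2$ the *degree* of $u$. Let $\mathcal M(F)$ be the set of distributions with support $F$ such that $\log P\in V(F)$.

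The set $F$ is *nice* if it is the solution set of constraints each of which involves a complete set of variables. A distribution with support $F$ factors if and only if $F$ is nice and $P\in\mathcal M(F)$.

The set $F$ is *facial* if it is the zero set of a nonnegative $g\in V(\mathcal X)$. In that case $\mathcal M(F)$ consists of the distributions with support $F$ that are limits of distributions that factor. One inclusion follows by normalizing $e^{h-\lambda g}$ and letting $\lambda\to\infty$. The other holds because $V(F)$ is closed.

The *test degree* $\tau(G,F)$ is the least $d\geq0$ such that the integer vectors of degree at most $d$ in $K(F)$ span $K(F)$ over $\mathbf R$. The next lemma shows that neither non-binomial equations nor equations tailored to $F$ can do better.

**Lemma 1** *The set $\mathcal M(F)$ is cut out of the distributions with support $F$ by polynomials of degree at most $d$ if and only if $d\ge\tau(G,F)$.*

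*Proof:* If $d\ge\tau(G,F)$, use the binomials of a spanning set and take logarithms.

Conversely, let $q$ have degree at most $d$ and vanish on $\mathcal M(F)$. Set the indeterminates outside $F$ to zero and homogenize with $\sum_xp_x$. Then $q=\sum c_\alpha p^\alpha$ vanishes at $e^h$ for all $h\in V(F)$. The functions $h\mapsto e^{\langle\alpha,h\rangle}$ belonging to distinct classes of $\alpha$ modulo $K(F)$ are linearly independent. Hence the coefficients in each class sum to zero. So $q$ is a linear combination of binomials $p^\alpha-p^\beta$ with $\alpha-\beta\in K(F)$ of degree at most $d$.

If $d<\tau(G,F)$, some $h\notin V(F)$ is orthogonal to all such differences. The distribution proportional to $e^h$ is a zero of every such $q$, but it is not in $\mathcal M(F)$. //

Let $B_1,\dots,B_k$ be disjoint nonempty sets of variables, called *blocks*, such that no clique meets all of them. For a state $x$ and $J\subseteq\{1,\dots,k\}$, obtain $x^J$ by flipping all variables in the blocks indexed by $J$. The associated *cube binomial* is

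$$\prod_{|J|\text{ even}}p_{x^J}-\prod_{|J|\text{ odd}}p_{x^J}.\tag{1}$$

It has degree $2^{k-1}$. Its exponent vector lies in $K(\mathcal X)$, because each clique misses a block. Where the probabilities are positive, (1) vanishes for two blocks when a cross-product ratio is one, for three blocks when a ratio of two cross-product ratios is one, and so on.

**Example 1** *On the four-cycle, the blocks $\{1,2\},\{3\},\{4\}$ and their rotations give the eight quartics in Proposition 9 of Geiger, Meek and Sturmfels (2002).*

## 3 Supports with Small Test Degree

Operations on states are applied coordinatewise, and we identify a state with the set of variables equal to one.

Suppose first that $F$ is closed under $\wedge$. For $s\in F$, let $e_s$ be the indicator of $\{x\in F:s\le x\}$. By triangularity these functions form a basis of $\mathbf R^F$. The space $V(F)$ is spanned by the monomials $\prod_{i\in I}x_i$ with $I$ complete. On $F$, such a monomial is either zero or $e_s$, where $s$ is the least member of $F$ containing $I$. Let $S$ be the set of members that arise in this way. Then

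$$V(F)=\operatorname{span}\{e_s:s\in S\},\qquad |S|=\rho .$$

Taking $I=\emptyset$ shows that $S$ contains the least member of $F$. The following lemma is a form of the Möbius inversion used to prove the Hammersley-Clifford Theorem.

**Lemma 2** *Let $F$ be closed under $\wedge$. Suppose that for each $t\in F\setminus S$ we have $u_t\in K(F)$, supported on $\{x:x\le t\}$, with $u_t(t)=1$. Then these vectors form a basis of $K(F)$.*

*Proof:* They are independent by triangularity, and there are $|F|-\rho=\dim K(F)$ of them. //

**Theorem 3** *Let the cliques of $G$ have size at most $r$, and let $F$ be closed under majority, under $x\wedge(y\vee z)$, or under $x\vee(y\wedge z)$. Then $K(F)$ is spanned by exponent vectors of cube binomials with at most $r+1$ blocks. In particular, $\tau(G,F)\le2^r$.*

*Proof:* Exchanging the two states of a variable preserves the family of cube binomials. Exchanging them for all variables turns the third operation into the second. In the majority case, relabel so that $0\in F$. Then $x\wedge y=\operatorname{maj}(0,x,y)$ and $x\wedge(y\vee z)=x\wedge\operatorname{maj}(x,y,z)$. So we may assume that $F$ is closed under $x\wedge(y\vee z)$, and hence under $\wedge$.

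Fix $t\in F\setminus S$, and let $a_1,\dots,a_k$ be the maximal members of $F$ strictly below $t$. For $i\ne j$, the state $a_i\vee a_j=t\wedge(a_i\vee a_j)$ lies in $F$, so it equals $t$. Thus the blocks $B_i=t\setminus a_i$ are disjoint.

Suppose a clique $C$ met every block. The least member of $F$ containing $C\cap t$ would lie below $t$ and below no $a_i$. It would therefore equal $t$, contrary to $t\notin S$.

If $k>r+1$, keep only $r+1$ blocks. No clique can meet all of these either. The states $t^J$ for nonempty $J$ are meets of the $a_i$, so they lie in $F$. Apply Lemma 2 to the resulting cube binomials. //

**Corollary 4** *Let $G$ be a triangle-free graph with binary variables. A distribution factors according to $G$ if and only if its support is nice and it satisfies the cube binomials with two or three blocks. These have degrees two and four.*

*Proof:* The majority of three points of $\{0,1\}^2$ is one of the three. So every nice support is closed under majority, and Theorem 3 applies with $r=2$. //

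**Example 2** *The bound $2^r$ is attained by the model in Proposition 10 of Geiger, Meek and Sturmfels (2002). Its only non-edges are $r$ disjoint pairs $\{Y_i,Z_i\}$. The nice support $Y_1=\dots=Y_r$ is closed under majority and is a cube of dimension $r+1$. Every proper subset of the coordinates of this cube is seen by some clique, but the whole set is not. So $K(F)$ is spanned by the parity vector, which has degree $2^r$.*

We next consider supports defined by parity checks.

**Theorem 5** *If $F$ is closed under $x\oplus y\oplus z$, then $\tau(G,F)\le(\rho+1)/2$.*

*Proof:* After relabeling, $F$ is a vector space over $\mathbf F_2$. The space $V(F)$ is spanned by a set $S$ of $\rho$ characters of $F$, and $K(F)$ is spanned by the other characters. Fix a character $\chi\notin S$.

We choose $w_1,\dots,w_k\in F$ so that each $\psi\in S$ differs from $\chi$ at some $w_j$. Suppose $m\geq1$ characters remain to be handled. A uniformly random $w$ handles $m/2$ of them on average, and $w=0$ handles none. So some $w$ leaves $m'$ characters with $m'+1\le(m+1)/2$. We therefore finish with $2^k\le\rho+1$.

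In the group ring of $F$, put

$$u=\prod_{j=1}^k\big([0]+\chi(w_j)[w_j]\big).$$

Then $\psi(u)=0$ for all $\psi\in S$, while $\chi(u)=2^k$. All translates $[w]u$ lie in $K(F)$ and have degree at most $2^{k-1}$. Their span contains $\sum_w\chi(w)[w]u=2^k\sum_w\chi(w)[w]$, which is a nonzero multiple of $\chi$. //

For general supports closed under $\wedge$ we need short inclusion-exclusion formulas. Goaoc et al. (2015) first obtained such formulas of quasi-polynomial size. We prove the version we need by a halving argument in the style of Fredman and Khachiyan (1996).

**Lemma 6** *Let $Y$ be a set of at most $m$ nonzero $0/1$ vectors, where $m\ge1$. There is an integer polynomial $\phi$ that vanishes on $Y$, has $\phi(0)=1$, and has coefficients whose absolute values sum to at most $(m+1)^{1+\log_2m}$.*

*Proof:* Let $T(m)$ be the best possible bound, so $T(0)=1$. It suffices to prove $T(m)\le(m+1)T(\lfloor m/2\rfloor)$. Choose coordinates $y_1,\dots,y_\ell$, with $\ell\le m$, such that each point of $Y$ has a one among them.

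If some $y_j$ equals one on at least half of $Y$, multiply $1-y_j$ by a polynomial for the remaining points.

Otherwise, for each $j$, project the points with $y_j=1$ onto the first $j-1$ coordinates. There are at most $m/2$ nonzero projections. Let $\phi_j$ be a polynomial for them, and put

$$\phi=1-\sum_{j=1}^{\ell}y_j\,\phi_j(y_1,\dots,y_{j-1}).$$

At a point of $Y$, the first $j$ with $y_j=1$ contributes one to the sum, and every other $j$ contributes zero. Both cases give the recurrence. //

**Theorem 7** *If $F$ is closed under $\wedge$ or under $\vee$, then $\tau(G,F)\le(\rho+1)^{1+\log_2\rho}$.*

*Proof:* By symmetry, consider $\wedge$. Fix $t\in F\setminus S$ and put $S_t=\{s\in S:s<t\}$. For $s\in S_t$, the vector $y(s)=(e_s(a))_{a\in S_t}$ is nonzero, because $e_s(s)=1$. Let $\phi$ be the polynomial of Lemma 6 for these vectors.

The integer vectors supported below $t$ form a ring with product $[x][y]=[x\wedge y]$ and identity $[t]$. Let $u_t$ be the value of $\phi$ at $([a])_{a\in S_t}$ in this ring. Then $u_t(t)=1$, and $\|u_t\|_1$ obeys the bound of Lemma 6.

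For $s\in S_t$, pairing with $e_s$ is a ring homomorphism, so $\langle e_s,u_t\rangle=\phi(y(s))=0$. For the other $s\in S$, the function $e_s$ vanishes below $t$. Hence $u_t\in K(F)$, and Lemma 2 applies. //

## 4 The Classification Theorem

A *language* is a finite set $\Gamma$ of relations on $\{0,1\}$ that contains the unary relations $\{0\}$ and $\{1\}$. A *$\Gamma$-support* on $G$ is a nonempty solution set of constraints from $\Gamma$, each placed on a complete set of variables. Repeated arguments are allowed. Every $\Gamma$-support is nice. Let $\tau_{\Gamma,r}(N)$ be the largest test degree of a $\Gamma$-support on a graph with at most $N$ parameters and cliques of size at most $r$.

The language *defines* a relation if that relation can be written using constraints from $\Gamma$, equalities, conjunction and existential quantifiers. We use three relations on binary variables:

$$R_\oplus:\ z=x\oplus y,\qquad R_\wedge:\ z=x\wedge y,\qquad R_+:\ z=x+y\ \text{ in }\mathbf Z .$$

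For one of these relations $R$, an *$R$-system of size $M$* consists of $M$ constraints $R$ on triples of distinct variables, possibly with some variables fixed to one. Every variable must occur in a triple. We define $V$, $K$ and the test degree of its solution set as before, with the triples in place of cliques.

**Lemma 8** *Suppose an $R$-system of size $M$ has test degree $d$. Then some graph with $20M$ parameters and cliques of size at most three has a nice support of test degree $d$. If $\Gamma$ defines $R$, then $\tau_{\Gamma,r_0}(cM)\ge d$, where $r_0$ and $c$ depend only on $\Gamma$.*

*Proof:* For each triple, create a triangle of fresh copies of its variables and impose $R$ on it. Join each copy to its original by an edge carrying an equality constraint. The cliques of the resulting graph $G$ are these triangles and edges. The solution set $F$ and the space $V(F)$ are unchanged under the obvious identification. This proves the first claim.

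No two coordinates of $R$ are always equal. So the equalities in a definition of $R$ can be removed by identifying variables. Equality itself is obtained from $R$ by fixing $y$, to one for $R_\wedge$ and to zero otherwise.

Replace the constraint on each clique $C$ by its definition, using fresh variables $Y_C$, and make $C\cup Y_C$ a clique. We obtain a $\Gamma$-support $F'$ on a graph $G'$ with bounded cliques and $O(M)$ parameters.

Summing out the fresh variables maps $K(F')$ into $K(F)$. It preserves integrality and does not increase degrees. To see that it is onto, choose a valid value of $Y_C$ for each allowed value of $x_C$. These choices lift $F$ into $F'$. The marginal of a lifted vector on $C\cup Y_C$ is a copy of its marginal on $C$, so $K(F)$ lifts into $K(F')$. Therefore $\tau(G',F')\ge\tau(G,F)$. //

**Proposition 9** *For $k\ge3$ there is an $R_\oplus$-system of size less than $2^k$ with test degree $2^{k-1}$.*

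*Proof:* Take a variable $z_I$ for each nonempty proper subset $I$ of $\{1,\dots,k\}$. For $|I|\ge2$ and $i=\max I$, impose $z_I=z_{I\setminus\{i\}}\oplus z_{\{i\}}$. The singleton variables identify the solution set with $\mathbf F_2^k$. The space $V$ contains the character of every proper subset, and no triple depends on all $k$ coordinates. So $K$ is spanned by the parity vector. //

The next construction adapts the subspace example behind the lower bound of Goaoc et al. (2015).

**Proposition 10** *For $k\ge3$ there is an $R_\wedge$-system of size at most $2^{k^2/4+O(k)}$ with test degree at least $2^{k(k-1)/2}$.*

*Proof:* Take a variable $z_U$ for each nonzero proper subspace $U$ of $E=\mathbf F_2^k$. Impose $z_{U+\ell}=z_U\wedge z_\ell$ whenever $\ell\not\subseteq U$ is one-dimensional and $U+\ell\ne E$. There are $2^{k^2/4+O(k)}$ subspaces, which gives the size bound.

In any solution, the constraints for two-dimensional subspaces show that the lines $\ell$ with $z_\ell=1$ are exactly the lines of some subspace $W$. By induction on dimension, $z_U=1$ exactly when $U\subseteq W$. Thus the solutions correspond to all subspaces $W$ of $E$.

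The functions of a triple are spanned by $1,z_U,z_\ell,z_{U+\ell}$. Hence $V$ is spanned by the indicators of $\{W:U\subseteq W\}$ for $U\ne E$, and these are independent. So $K$ is one-dimensional, spanned by the Möbius function $W\mapsto\mu(W,E)$. Its value in codimension $j$ is $(-1)^j2^{j(j-1)/2}$ (Stanley 2012, Section 3.10). Since its value at $E$ is one, every integer vector in $K$ is an integer multiple of it. The entry at $W=0$ gives the bound. //

For $R_+$ we use a standard object from topology, a chain of Möbius bands.

**Proposition 11** *For $L\ge1$ there is an $R_+$-system of size $O(L)$ with test degree at least $2^L$.*

*Proof:* Take disjoint oriented three-cycles $\gamma_0,\dots,\gamma_L$. For $1\le j\le L$, take an annulus $T_j$ triangulated using three concentric cycles of lengths $3,6,6$, with each middle vertex adjacent to two consecutive inner vertices. Identify the outer cycle with $\gamma_{j-1}$ and wind the inner cycle twice around $\gamma_j$, so that $\partial T_j=2\gamma_j-\gamma_{j-1}$. Add triangles $T_0$ and $T_{L+1}$ with boundaries $\gamma_0$ and $-\gamma_L$. The result is a simplicial complex with $O(L)$ faces.

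Every edge outside the $\gamma_j$ lies in exactly two triangles. So every two-dimensional cycle has the form $\sum c_jT_j$. Such a sum has zero boundary exactly when

$$c_1=c_0,\qquad c_{j+1}=2c_j\quad(1\le j\le L).\tag{2}$$

Take a binary variable $z_a$ for each vertex, edge or triangle $a$. Take another, $z_{ab}$, for each unordered pair of distinct faces one of which contains the other. Require the vertex variables to sum to one. For each face $a$ and each dimension $i\ne\dim a$ in $\{0,1,2\}$, require

$$z_a=\sum_{b:\ \dim b=i}z_{ab}.$$

A solution selects exactly one face of each dimension and one pair of each type, and the selected pairs consist of selected faces. So the solutions are the flags $v\in e\subset\sigma$. Introducing variables for partial sums turns these equations into an $R_+$-system of size $O(L)$.

The three points of $R_+$ are affinely independent, so every function of a triple is affine. Hence $V$ is spanned by the $z_{ab}$. Write a flag as an ordering $(v,w,x)$ of a triangle, with $e=vw$. Then $u\in K$ means

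$$u(v,w,x)=-u(w,v,x)=-u(v,x,w),\qquad\sum_xu(v,w,x)=0 .$$

These equations say that $u$ is a two-dimensional cycle. By (2), $K$ is one-dimensional, and each of its nonzero integer vectors has an entry of absolute value at least $2^L$. //

We now invoke Post's classification, together with the correspondence between definability and closure operations (Post 1941; Böhler et al. 2003, 2004). It states that every language satisfies exactly one of the following.

- **(a)** Its relations are all closed under majority, or all under $x\wedge(y\vee z)$, or all under $x\vee(y\wedge z)$.
- **(b)** It defines exactly the relations closed under $x\oplus y\oplus z$.
- **(c)** It defines exactly the relations closed under $\wedge$, or exactly those closed under $\vee$.
- **(d)** It defines all relations.

**Theorem 12** *For every language $\Gamma$ there is an $r_0$ such that, for each fixed $r\ge r_0$ and $N\to\infty$:*

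- *in case (a), $\tau_{\Gamma,r}(N)\le2^r$;*
- *in case (b), $\tau_{\Gamma,r}(N)=\Theta(N)$;*
- *in case (c), $N^{2-o(1)}\le\tau_{\Gamma,r}(N)\le N^{O(\log N)}$;*
- *in case (d), $2^{\Omega(N)}\le\tau_{\Gamma,r}(N)\le2^{O(N\log N)}$.*

*Proof:* A $\Gamma$-support is closed under every operation that preserves all relations of $\Gamma$. So Theorems 3, 5 and 7 give the first three upper bounds. In every case, $K(F)$ is the kernel of a $0/1$ matrix with at most $N$ rows. Cramer's rule and Hadamard's inequality give a spanning set of degree at most $(N+1)N^{N/2}$.

In cases (b), (c) and (d), the language defines $R_\oplus$, $R_\wedge$ and $R_+$ respectively, after exchanging zero and one in case (c) if necessary. Apply Lemma 8 to Propositions 9, 10 and 11, taking $k$ or $L$ as large as the bound $N$ permits. //

The last construction also shows that Corollary 4 cannot be extended to triangles, to three states, or to limits.

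**Corollary 13** *For every $L\geq1$, each of the following exists with $O(L)$ parameters.*

1. *A binary model with cliques of size at most three that has a nice support of test degree at least $2^L$.*
2. *A bipartite model with at most three states per variable that has a nice support of test degree at least $2^L$.*
3. *A binary bipartite model for which any equations characterizing the limits of distributions that factor include one of degree at least $2^L$. This applies in particular to every ideal basis.*

*Proof:* Start with the system of Proposition 11. Let $M$ be its size and $z_*$ the variable fixed to one. Part 1 follows from Lemma 8. For part 2, replace each triple by a variable whose states are the three points of $R_+$. Join it to the three variables of the triple, with consistency constraints on the edges. This changes neither the solution set nor $V$.

For part 3, take two copies $z_i,z_i'$ of each variable. Join $z_i$ to $z_j'$ when $i=j$ or when $i$ and $j$ share a triple. The function

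$$g=\sum_{\text{triples }(a,b,c)}(z_c-z_a-z_b)(z_c'-z_a'-z_b')+(1-z_*)+(2M+1)\sum_i(z_i-z_i')^2$$

lies in $V(\mathcal X)$. Each product in the first sum is at least $-2$, so $g>0$ whenever $z\ne z'$. When $z=z'$, it is nonnegative and vanishes exactly at the solutions. Its zero set $F$ is therefore facial. On $F$, every edge function is a function of one triple, so $V(F)$ is again the space of affine functions of $z$. Hence $\tau(G,F)\geq2^L$, and Lemma 1 applies. //

For the graphs in part 3, the Factorization Theorem holds with equations of degree at most four, while the Limit Factorization Theorem needs exponential degree.

## 5 An open problem

The definitions extend to languages on any finite state set $D$ that contain all singletons. Call such a language *hard* if it defines the coordinatewise preimage $\pi^{-1}(R_+)$ for some map $\pi$ from a subset of $D$ onto $\{0,1\}$. Satisfiability is NP-complete for hard languages, and Bulatov (2017) and Zhuk (2020) proved that it is solvable in polynomial time for all others.

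**Open problem:** Is $\tau_{\Gamma,r}(N)$ at most quasi-polynomial in $N$, for fixed $r$, whenever $\Gamma$ is not hard?

The restriction to languages that are not hard is necessary, and the answer is yes for two basic families.

**Proposition 14** *Let the state spaces be arbitrary finite sets.*

1. *If $\Gamma$ is hard, then $\tau_{\Gamma,r}(N)\geq2^{\Omega(N)}$ for every sufficiently large fixed $r$.*
2. *If the state spaces are meet-semilattices and $F$ is closed under meets, then the bound of Theorem 7 holds.*
3. *If the state spaces are groups, $F$ is a coset of a subgroup of their product, and each clique has at most $Q$ joint states, then $\tau(G,F)\le N^{2Q}$.*

*Proof:* For part 1, apply the proof of Lemma 8 to Proposition 11, replacing $R_+$ and equality by their preimages. Fix representatives of zero and one, and use them as the constants and in the lifting. The map from $F'$ to $F$ now also applies $\pi$.

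For part 2, the indicators of the events $a\le x_C$ span the functions of a clique $C$. On $F$, each is zero or some $e_s$. So the proof of Theorem 7 is unchanged.

For part 3, translate so that $F$ is a subgroup, and use complex scalars. Then $K(F)$ is a two-sided ideal of the semisimple algebra $\mathbf C[F]$. So is the span $K'$ of its integer vectors of degree at most $N^{2Q}$. If the two differ, some irreducible representation $\sigma$ annihilates $K'$ but not $K(F)$.

For each clique $C$, let $H_C$ be the kernel of the projection of $F$ to $C$. The representation $\sigma$ is nontrivial on $H_C$, since otherwise it would annihilate $K(F)$. So $H_C\setminus\ker\sigma$ has density at least $1/(2Q)$ in $F$. A greedy choice gives $g_1,\dots,g_k\notin\ker\sigma$, with $k\le1+2Q\ln N$, such that every $H_C$ contains one of them.

The matrices $\sigma(h)$ span the full matrix algebra. We can therefore choose $h_1,\dots,h_{k-1}\in F$ in turn so that

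$$u=(1-g_1)h_1(1-g_2)\cdots h_{k-1}(1-g_k)$$

has $\sigma(u)\ne0$. Each clique projection annihilates one factor, so $u\in K(F)$. Its degree is at most $2^{k-1}\le N^{2Q}$, so $u\in K'$. This is a contradiction. //

**Remark.** Theorem 12 separates its four cases from one another, but it does not decide whether the growth in case (c) is polynomial. A polynomial bound in Lemma 6 would show that it is. Goaoc et al. (2015) raise the corresponding question for inclusion-exclusion formulas.
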